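\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tf}{\widetilde f}
\newcommand{\tF}{\widetilde F}
\newcommand{\tp}{\widetilde p}

\title{Integer Noise Suffices for the Report Noisy Max with Gap Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Noisy Top-$k$ with Gap privately selects $k$ queries with large answers and reports the noisy margins between them. Its known floating-point secure implementation simulates continuous noise at a data-dependent precision, because ties break the privacy proof when discrete noise is used directly. We prove that direct use of discrete noise loses no privacy. If ties are broken uniformly at random, the mechanism with geometric or discrete Laplace noise is $\epsilon$-differentially private at the original noise scale, for every $k$, every $\epsilon$ and every resolution. We also show that the output of the earlier implementation can be produced in one pass and, unless the grid is very coarse, published together with the discrete gaps under a single budget $\epsilon$.
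\end{abstract}

\section{Introduction}\label{sec:intro}

Proofs of differential privacy \cite{dp} often assume real-valued noise. Approximating that noise in floating point can destroy the guarantee \cite{mironov}. For most basic mechanisms the remedy is to round the inputs to a grid and add discrete noise that can be sampled exactly \cite{grs,cks}.

Noisy Top-$k$ with Gap \cite{gap1,gap2} has been regarded as an exception. It adds noise of scale $2k/\epsilon$ to $n$ query answers, names the $k$ largest, and reports how far each is ahead of the next. Discrete noise creates ties, and the privacy proof does not survive them. Ding et al.\ \cite{secure} point out that adapting that proof gives a privacy parameter that grows with the number of tied queries, and they reject the direct substitution for this reason. Their algorithm instead refines the noise until the ties disappear, and then applies a random correction to the gaps. Their main theorem says that this algorithm reproduces the rounded continuous mechanism, and hence is $\epsilon$-differentially private.

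We show that the same guarantee holds with neither the refinement nor the correction, and for many other noise distributions. Write $\gamma$ for the grid spacing and $r=e^{-\epsilon\gamma/(2k)}$. Our contributions are the following.
\begin{enumerate}
\item Adding discrete noise once, breaking ties uniformly and reporting the resulting gaps is $\epsilon$-differentially private for all $n,k,\epsilon,\gamma$ (Theorem~\ref{thm:plain}). This holds for every noise whose probabilities fall by at most a factor $r$ per upward grid step, including geometric and discrete Laplace noise.
\item The same single pass, with geometric noise, also yields exactly the output distribution of \cite{secure} (Theorem~\ref{thm:equiv}). If $r+r^2+\dots+r^{k+1}\ge1$, and in particular if $\epsilon\gamma\le0.96k$, then publishing \emph{both} outputs is $\epsilon$-differentially private (Theorem~\ref{thm:joint}).
\item The tie-breaking rule matters. Breaking ties by index has worst-case privacy parameter exactly $(1+1/k)\epsilon$, which doubles the cost of Noisy Max with Gap (Proposition~\ref{prop:sharp}).
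\item For well-separated answers, the discrete gaps are unbiased. Their variance is smaller than that of the continuous mechanism, and smaller than that of \cite{secure} at any resolution (Proposition~\ref{prop:acc}).
\end{enumerate}

Sections~\ref{sec:related} and~\ref{sec:background} cover related work and background. The algorithm is in Section~\ref{sec:alg} and its analysis is in Section~\ref{sec:proofs}. Section~\ref{sec:acc} compares accuracy and cost, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Mironov \cite{mironov} showed how to attack floating-point implementations of the Laplace mechanism. Its discrete counterpart is the geometric mechanism of Ghosh et al.\ \cite{grs}, for which Canonne et al.\ \cite{cks} give an exact sampler. Finite-precision algorithms are also known for histograms \cite{bv} and the exponential mechanism \cite{ilvento}.

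Without gaps, ties are harmless. Geometric noise with uniform tie-breaking selects exactly as exponential noise does, since the fractional parts of exponential variables are i.i.d.\ and independent of the integer parts. This argument appears in \cite[Section~4.2]{secure} and builds on the identification of permute-and-flip \cite{pf} with exponential-noise Noisy Max \cite{pfrnm}.

Gaps were introduced in \cite{gap1} for Laplace noise and in \cite{gap2} for exponential noise. The first paper treats discretized noise by counting every tie as a privacy failure. This gives $(\epsilon,\delta)$-differential privacy, with $\delta=\epsilon\gamma n^2$ for noise of scale $1/\epsilon$. Our result removes the need for $\delta$. The closest work is \cite{secure}, later published as \cite{journal}; section and algorithm numbers below refer to the former. We take from it the use of a random permutation to round differences of exponential variables. Writing a mechanism in terms of geometric noise, as we do in Lemma~\ref{lem:factor}, is also a familiar device; compare \cite{grs,gs}. The new part of our work is the privacy analysis of the discrete gaps.

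\section{Background}\label{sec:background}

\subsection{Differential Privacy}

\begin{defi}[\cite{dp}]
A randomized algorithm $\mathcal M$ is $\epsilon$-differentially private if $P(\mathcal M(D)\in E)\le e^\epsilon P(\mathcal M(D')\in E)$ for all adjacent datasets $D,D'$ and all measurable sets $E$.
\end{defi}

The guarantee is preserved by post-processing and by mixing algorithms with data-independent weights. Throughout, $q_1,\dots,q_n$ are queries of sensitivity $1$, meaning that $|q_i(D)-q_i(D')|\le1$ for adjacent $D,D'$, and $1\le k<n$. The queries are \emph{monotone} if, for each adjacent pair, the changes $q_i(D)-q_i(D')$ are all nonnegative or all nonpositive. Counting queries are monotone under addition or removal of a record.

\subsection{Noise Distributions}\label{sec:noise}

Fix $\theta>0$ and $r=e^{-\theta}$. A \emph{geometric} variable $Y$ has $P(Y=m)=(1-r)r^m$ for integers $m\ge0$. If $X$ is exponential with density $\theta r^x$ on $[0,\infty)$, then $\floor X$ is geometric and is independent of the fractional part of $X$.

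\begin{defi}
A real random variable $N$ is \emph{admissible} if $P(N\in E+1)\ge rP(N\in E)$ for every Borel set $E$.
\end{defi}

Geometric variables are admissible. So are discrete Laplace variables, with mass proportional to $r^{|m|}$, and exponential, Laplace and Gumbel variables of scale $1/\theta$. Adding an independent variable preserves admissibility.

\begin{lem}\label{lem:factor}
An admissible $N$ has the distribution of $Y+\xi$, where $Y$ is geometric and $\xi$ is independent of $Y$.
\end{lem}
\begin{proof}
By admissibility, $\nu(E)=\big(P(N\in E)-rP(N\in E-1)\big)/(1-r)$ is a probability measure. The sum $\sum_{m\ge0}(1-r)r^m\nu(E-m)$ telescopes to $P(N\in E)$. Take $\xi\sim\nu$.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{The Noisy Top-$k$ with Gap Algorithm}\label{sec:ideal}

The \emph{ideal mechanism} \cite{gap2} adds independent exponential noise of scale $2k/\epsilon$ to the answers. Let $j_1,\dots,j_{k+1}$ index the $k+1$ largest noisy answers in decreasing order. The output is $(j_i,g_i)_{i\le k}$, where $g_i$ is the noisy answer of $j_i$ minus that of $j_{i+1}$. The index $j_{k+1}$ is not released. We call $j_1,\dots,j_k$ the \emph{winners} and all other indices the \emph{losers}.

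Fix a resolution $\gamma=1/s$, where $s$ is a positive integer. The \emph{rounded mechanism} rounds the answers down to multiples of $\gamma$, runs the ideal mechanism, and rounds the gaps down to multiples of $\gamma$. The main theorem of \cite{secure} states that, on the rounded answers, Algorithm~4 of that paper has the same output distribution as the rounded mechanism.

\subsection{Why Ties Complicate the Analysis}

The usual proof \cite{gap1} keeps the noise of the losers fixed and moves the noise of the winners so that the gaps are unchanged. With discrete noise, suppose that $\ell\ge1$ winners are tied with $t$ losers. Those winners all prevail with probability $1/\binom{t+\ell}{\ell}$. On an adjacent dataset, the same noise can give a very different $t$. Even for $k=1$ this probability can fall from $1/2$ to $1/n$. We will show that the loss vanishes after averaging over the noise of the losers. The reason is that the distribution function of the best loser is convex in a suitable variable.

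\subsection{Notation and Secure Primitives}

We write $x_+=\max(x,0)$ and
\[
\theta=\frac{\epsilon\gamma}{2k},\qquad r=e^{-\theta},\qquad R=\frac1r,\qquad \alpha=R-1 .
\]
For rational $\epsilon$, a geometric variable can be sampled exactly from fair bits using integer arithmetic \cite{cks}. The same is true of a discrete Laplace variable and, by the Fisher--Yates shuffle, of a uniform permutation.

\subsection{A Single-Pass Implementation}

Algorithm~\ref{alg:main} is the direct discretization, with a choice of three outputs. The plain output is the one rejected as Option~1 in \cite[Section~4.2]{secure}. For integer noise the first line reads $z_i=\floor{sq_i}+N_i$, so all arithmetic after the input rounding is on integers.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{answers $q_1,\dots,q_n$; parameters $k$, $\epsilon$, $\gamma=1/s$}
$z_i\gets\floor{sq_i+N_i}$ for $i=1,\dots,n$, with independent noise $N_i$\;
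$\pi\gets$ a uniformly random permutation of $\{1,\dots,n\}$\;
$j_1,\dots,j_{k+1}\gets$ the indices of the $k+1$ largest pairs $(z_i,\pi(i))$, in decreasing lexicographic order\;
\For{$i=1,\dots,k$}{
$d_i\gets z_{j_i}-z_{j_{i+1}}$\;
$b_i\gets1$ if $\pi(j_i)<\pi(j_{i+1})$, and $0$ otherwise\;
}
\Return the \emph{plain} output $(j_i,\gamma d_i)_{i\le k}$, or the \emph{corrected} output $(j_i,\gamma(d_i-b_i))_{i\le k}$, or the \emph{joint} output consisting of both\;
\caption{Noisy Top-$k$ with Gap (Single Pass)}
\label{alg:main}
\end{algorithm}

\section{Proofs}\label{sec:proofs}

We first relate Algorithm~\ref{alg:main} to \cite{secure}. The only point beyond their rounding argument is that one permutation can both break the ties and round the gaps.

\begin{thm}\label{thm:equiv}
With geometric noise, the corrected output has the same distribution as the output of the rounded mechanism, and hence as that of Algorithm~4 of \cite{secure}.
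\end{thm}
\begin{proof}
Put $a_i=\floor{sq_i}$. The noisy answers of the rounded mechanism are $\gamma(a_i+X_i)$, where the $X_i$ are independent exponentials of rate $\theta$. Write $X_i=Y_i+U_i$ with $Y_i=\floor{X_i}$. The ranks of the $U_i$ form a uniform permutation $\pi$ that is independent of the geometric variables $Y_i$. Run Algorithm~\ref{alg:main} with this $\pi$ and $N_i=Y_i$. Sorting by $(z_i,\pi(i))$ is then the same as sorting by $a_i+X_i$. The $i$th gap of the rounded mechanism is $\gamma\floor{d_i+U_{j_i}-U_{j_{i+1}}}=\gamma(d_i-b_i)$.
\end{proof}

The next two theorems are our main results. Their proofs do not assume the privacy of the ideal mechanism.

\begin{thm}\label{thm:plain}
Let $N_1,\dots,N_n$ be independent admissible variables whose distributions do not depend on the data. For all $n>k\ge1$, $\epsilon>0$ and $\gamma=1/s$, the plain output of Algorithm~\ref{alg:main} is $\epsilon$-differentially private. For monotone queries it is $\epsilon/2$-differentially private.
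\end{thm}

\begin{thm}\label{thm:joint}
Suppose that the noise is geometric and that
\begin{equation}\label{eq:cond}
r+r^2+\dots+r^{k+1}\ge1 .
\end{equation}
Then the joint output of Algorithm~\ref{alg:main} is $\epsilon$-differentially private. For monotone queries it is $\epsilon/2$-differentially private.
\end{thm}

Condition \eqref{eq:cond} holds if $\epsilon\gamma\le0.96k$, because $e^{-0.48}+e^{-0.96}>1$. For any other parameters, one can round the answers down to multiples of $\gamma$ and run Algorithm~\ref{alg:main} at a resolution $\gamma/M$, with the integer $M$ fixed in advance so that \eqref{eq:cond} holds. Rounding the corrected gaps down to multiples of $\gamma$ then gives the output of \cite{secure}. So for all parameters, that output is a post-processing of a release covered by Theorem~\ref{thm:joint}.

We need several lemmas. The first reduces privacy to a comparison between an integer vector $a$ and the vector $a-\one_T$ obtained by lowering the coordinates in a set $T$ by one.

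\begin{lem}\label{lem:step}
Consider a mechanism on inputs $a\in\mathbb Z^n$ whose output probabilities, or densities, $P_a(\omega)$ are unchanged when the same integer is added to all coordinates. Suppose that
\begin{equation}\label{eq:step}
P_{a-\one_T}(\omega)\ge r^cP_a(\omega)\qquad\text{for all }a,T,\omega .
\end{equation}
Then for every fixed $\xi\in\mathbb R^n$, running it on $a_i=\floor{sq_i+\xi_i}$ is $(c\epsilon/k)$-differentially private. For monotone queries the parameter is halved.
\end{lem}
\begin{proof}
Let $a,a'$ come from adjacent datasets. The coordinates of $a'-a$ are integers in $[-s,s]$. Hence, up to a common shift, $a'$ is reached from $a$ by $2s$ lowering steps, and $r^{2sc}=e^{-c\epsilon/k}$. For monotone queries the coordinates all lie in $[0,s]$ or all lie in $[-s,0]$, and $s$ steps suffice.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:plain}, the noise is geometric and $z_i=a_i+Y_i$ for some $a\in\mathbb Z^n$. We use the variables $X_i$ from the proof of Theorem~\ref{thm:equiv} to define an auxiliary \emph{phase mechanism}. It sets
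\[
m=\floor{a_{j_{k+1}}+X_{j_{k+1}}},\qquad h_i=a_{j_i}+X_{j_i}-m\quad(1\le i\le k+1),
\]
and releases $j_1,\dots,j_k$ and $h_1,\dots,h_{k+1}$. In other words, it releases the exact gaps together with the fractional part $\phi=h_{k+1}$ of the best loser. We ignore the null event $\phi=0$. The joint output is a function of this release, since $d_i=\floor{h_i}-\floor{h_{i+1}}$ and $b_i$ compares the fractional parts of $h_i$ and $h_{i+1}$.

Fix an output, and let $L$ be its set of losers. Put $G_i=\floor{h_i}=d_i+\dots+d_k$, and let $\ell\in\{0,\dots,k\}$ be the number of $i\le k$ with $G_i=0$. Define
\[
S(a)=\sum_{i\le k}a_{j_i},\qquad A(a)=\max_{i\le k}(a_{j_i}-G_i),\qquad F_a(x)=\prod_{j\in L}(1-r^{-a_j}x)_+ .
\]
Away from integer powers of $r$, the function $f_a=-F_a'$ is given by
\begin{equation}\label{eq:f}
f_a(x)=\sum_{j\in L}r^{-a_j}\,\one[x<r^{a_j}]\prod_{i\in L\setminus\{j\}}(1-r^{-a_i}x)_+ .
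\end{equation}
Finally, define a sawtooth function on $(0,\infty)$ by
\[
\psi(x)=r^{km}\Big(\frac{r^{-m}x-r}{1-r}\Big)^{\ell}\qquad\text{for }r^{m+1}<x\le r^m,\ m\in\mathbb Z .
\]

\begin{lem}\label{lem:formula}
The density of the phase mechanism and the probability of a plain output both have the form $C\,r^{-S(a)}I_a(A(a))$, where $C$ does not depend on $a$. In the two cases, respectively,
\begin{align}
I_a(A)&=\sum_{m\ge A}r^{(k+1)m}f_a(r^{m+\phi}),\label{eq:Iphase}\\
I_a(A)&=\int_0^{r^A}\psi(x)f_a(x)\,dx.\label{eq:Iplain}
\end{align}
\end{lem}
\begin{proof}
We have $P(\max_{j\in L}(a_j+X_j)\le t)=F_a(r^t)$, so this maximum has density $\theta r^tf_a(r^t)$. The winner $j_i$ has density $\theta r^{m+h_i-a_{j_i}}$ at $m+h_i$ if $m\ge a_{j_i}-G_i$, and density $0$ otherwise. By independence, the density of the phase mechanism at $h_1>\dots>h_k>\phi$ is
\[
r^{-S(a)}\Big(\prod_{i\le k}\theta r^{h_i}\Big)\sum_{m\ge A(a)}r^{km}\,\theta r^{m+\phi}f_a(r^{m+\phi}).
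\]
This gives \eqref{eq:Iphase}.

For a plain output, integrate over $h_1>\dots>h_k>\phi$ subject to $\floor{h_i}=G_i$. The coordinates with $G_i\ge1$ contribute a factor that depends on neither $a$ nor $\phi$. The other $\ell$ coordinates lie in $(\phi,1)$ in decreasing order and contribute $(r^\phi-r)^\ell/\ell!$. Now integrate over $\phi\in(0,1)$, substituting $x=r^{m+\phi}$ in the $m$th term. Since $r^{km}(r^\phi-r)^\ell=(1-r)^\ell\psi(x)$, this gives \eqref{eq:Iplain}.
\end{proof}

\begin{lem}\label{lem:reduce}
In either case of Lemma~\ref{lem:formula}, inequality \eqref{eq:step} holds with $c=k$ provided that, for every output and every $T$,
\begin{equation}\label{eq:goal}
I_{a-\one_T}(-1)\ge I_a(0)\qquad\text{whenever }a_j\le0\text{ for all }j\in L .
\end{equation}
\end{lem}
\begin{proof}
Let $a$ be arbitrary, $a'=a-\one_T$ and $A=A(a)$. If $T$ contains $\tau$ winners, then $r^{-S(a')}=r^\tau r^{-S(a)}$. We have $A(a')\le A$, and \eqref{eq:f} shows term by term that $f_{a'}\ge rf_a$. Therefore $P_{a'}(\omega)\ge r^{\tau+1}P_a(\omega)$, which settles the case $\tau<k$.

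If $\tau=k$, then $A(a')=A-1$ and we need $I_{a'}(A-1)\ge I_a(A)$. Let $A^*=\max(A,\max_{j\in L}a_j)$. The function $f_a$ vanishes to the right of $\min_{j\in L}r^{a_j}$, so $I_a(A)=I_a(A^*)$. Also $I_{a'}(A-1)\ge I_{a'}(A^*-1)$. It thus suffices to show $I_{a'}(A^*-1)\ge I_a(A^*)$. In both \eqref{eq:Iphase} and \eqref{eq:Iplain}, adding $1$ to $A$ and to all coordinates of $a$ multiplies $I_a(A)$ by $r^k$. So we may shift $A^*$ to $0$, and the required inequality becomes \eqref{eq:goal}.
\end{proof}

Now fix $a$ and $T$ as in \eqref{eq:goal}. Write $F,f$ for $F_a,f_a$ and $\tF,\tf$ for $F_{a-\one_T},f_{a-\one_T}$. The next lemma describes the effect of lowering the losers in $T$. Derivatives of $K$ at $1$ are taken from the left.

\begin{lem}\label{lem:K}
There is a nonnegative, nonincreasing, convex function $K$ on $[0,\infty)$, equal to a polynomial on $[0,1]$, with the following properties.
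\begin{enumerate}
\item[(a)] $f-\tf=(xK)'$ on $(0,1)$.
\item[(b)] $K\le\alpha\tf$ on $(1,R)$.
\item[(c)] If $K(1)>0$ and $\mu=\int_1^R\tf$, then there is $\sigma\ge0$ such that
\[
K(1)\le\mu,\qquad K'(1)\le-\sigma K(1),\qquad \tf\le\mu(\sigma+1/\alpha)\ \text{ on }(1,R).
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $j\in L$ let $p_j=r^{-a_j}\in\{1,r,r^2,\dots\}$. Let $\tp_j=rp_j$ if $j\in T$, and $\tp_j=p_j$ otherwise. Define
\[
H_j(x)=\prod_{i\in L,\ i<j}(1-\tp_ix)_+\prod_{i\in L,\ i>j}(1-p_ix)_+,\qquad
K=(1-r)\sum_{j\in T\cap L}p_jH_j .
\]
Products and sums of nonnegative, nonincreasing, convex functions retain all three properties. No factor is truncated on $[0,1]$, so $K$ is a polynomial there. Replacing $p_j$ by $\tp_j$ one index at a time gives $\tF-F=xK$ on $[0,1]$, which proves (a).

Suppose that $\tp_i=1$ for some $i\in L$. Then $i\notin T$, so every $H_j$ appearing in $K$ has the factor $(1-x)_+$. Thus $K=0$ on $[1,\infty)$, (b) holds, and (c) is vacuous.

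Otherwise $\tp_i\le r$ for all $i\in L$. On $(0,R)$ we then have
\[
\tf(x)=\sum_{j\in L}\tp_j\prod_{i\in L\setminus\{j\}}(1-\tp_ix)\ \ge\ \sum_{j\in T\cap L}rp_jH_j(x)=K(x)/\alpha .
\]
This proves (b), and it shows that $\tf$ is nonincreasing on $(0,R)$.

For (c), note that $R\tp_j\ge p_j$, so $\tF(R)\le F(1)$. Hence
\[
K(1)=\tF(1)-F(1)\le\tF(1)-\tF(R)=\mu .
\]
Put $u_j=\tp_j/(1-\tp_j)\le1/\alpha$. Let $u^*=\max_{j\in L}u_j$ and $\sigma=\sum_{j\in L}u_j-u^*$. If $H_j(1)>0$, then logarithmic differentiation and $p_i\ge\tp_i$ give $-H_j'(1)/H_j(1)\ge\sum_{i\ne j}u_i\ge\sigma$. If $H_j(1)=0$, the inequality $H_j'(1)\le-\sigma H_j(1)$ holds because $H_j$ is nonincreasing. Summing over $j$ gives $K'(1)\le-\sigma K(1)$.

Finally, apply $1-\alpha u_j\le1/(1+\alpha u_j)$ to all indices but one that attains $u^*$. This gives
\[
\frac{\tF(R)}{\tF(1)}=\prod_{j\in L}(1-\alpha u_j)\le\frac{1-\alpha u^*}{1+\alpha\sigma}.
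\]
Since $\tf(1)=\tF(1)(u^*+\sigma)$, we obtain
\[
\mu\ge\tF(1)\,\frac{\alpha(u^*+\sigma)}{1+\alpha\sigma}=\frac{\tf(1)}{\sigma+1/\alpha}.
\]
The last claim follows because $\tf\le\tf(1)$ on $(1,R)$.
\end{proof}

Under condition \eqref{eq:cond}, parts (a) and (b) already give \eqref{eq:goal} for each separate value of $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
We prove the stronger statement that the phase mechanism has the claimed privacy. By Lemmas~\ref{lem:step} and~\ref{lem:reduce}, it suffices to verify \eqref{eq:goal} for \eqref{eq:Iphase}. Put $\rho=r^{k+1}$ and $x_m=r^{m+\phi}$. Then $x_{-1}\in(1,R)$, and $x_m\in(0,1)$ for $m\ge0$. Condition \eqref{eq:cond} is equivalent to $\alpha\le1-\rho$.

Since $x_{m-1}-x_m=\alpha x_m$, convexity gives $\alpha x_mK'(x_m)\le K(x_{m-1})-K(x_m)$ for $m\ge0$. By Lemma~\ref{lem:K}(a),
\[
f(x_m)-\tf(x_m)\le\frac{K(x_{m-1})-(1-\alpha)K(x_m)}{\alpha}.
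\]
Multiply by $\rho^m$ and sum over $m\ge0$. All the functions are bounded, so the series converge, and
\[
\sum_{m\ge0}\rho^m\big(f(x_m)-\tf(x_m)\big)\le\frac{K(x_{-1})}{\alpha}+\frac{\rho-1+\alpha}{\alpha}\sum_{m\ge0}\rho^mK(x_m).
\]
The second term on the right is nonpositive. By Lemma~\ref{lem:K}(b), the first is at most $\tf(x_{-1})\le\rho^{-1}\tf(x_{-1})$. Rearranging gives \eqref{eq:goal}.
\end{proof}

Without \eqref{eq:cond} the phase mechanism can violate $\epsilon$-differential privacy (Proposition~\ref{prop:sharp}). Theorem~\ref{thm:plain} therefore has to use the averaging over $\phi$. What is needed is contained in the following lemma about $\psi$.

\begin{lem}\label{lem:saw}
Let $\Psi=\int_0^1\psi(x)\,dx$ and $\kappa=\int_0^1(2x-1)\psi(x)\,dx$. Then $\kappa\ge0$, and
\begin{align}
\int_1^{1+y}\psi(x)\,dx&\ge y\Psi-\kappa(1-y/\alpha)&&\text{for }0\le y\le\alpha,\label{eq:saw1}\\
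\int_0^t(2x-t)\psi(x)\,dx&\ge0&&\text{for }t>0.\label{eq:saw2}
\end{align}
\end{lem}
\begin{proof}
We use two identities: $\psi(Rx)=R^k\psi(x)$ for $x>0$, and $\psi(1+y)=R^k(y/\alpha)^\ell$ for $0<y\le\alpha$. The first gives
\[
\int_1^R\psi=(R^{k+1}-1)\Psi,\qquad\int_1^Rx\psi=(R^{k+2}-1)\int_0^1x\psi .
\]
The second gives $\int_1^Rx\psi=(1+\alpha\beta)\int_1^R\psi$, where $\beta=(\ell+1)/(\ell+2)$. By Bernoulli's inequality and $\ell\le k$,
\[
(1+\alpha\beta)(R^{k+1}-1)-\beta(R^{k+2}-1)=\frac{R^{k+1}-1-(\ell+1)\alpha}{\ell+2}\ge0 .
\]
Hence $\int_0^1x\psi\ge\beta\Psi$. Equivalently, $\kappa\ge\eta\Psi\ge0$, where $\eta=\ell/(\ell+2)$.

Next let $\chi(w)=w-w^{\ell+1}$. We claim that
\begin{equation}\label{eq:chi}
\chi(w)-\chi(v)\le\eta(1-v)\qquad\text{for }0\le v\le1\text{ and }w\ge v .
\end{equation}
This is clear if $\ell=0$. It is also clear if $w\ge1$, since then $\chi(w)\le0\le\chi(v)$. In the remaining case,
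$\chi(v)=v(1-v^\ell)\ge v(1-w^\ell)\ge v\chi(w)$, so $\chi(w)-\chi(v)\le(1-v)\chi(w)$. The maximum of $\chi$ on $[0,1]$ is $\frac{\ell}{\ell+1}(\ell+1)^{-1/\ell}$. This is at most $\eta$ exactly when $(1+\frac1{\ell+1})^\ell\le\ell+1$. That inequality holds for $\ell=1$ by inspection, and for $\ell\ge2$ because its left side is less than $e$. This proves \eqref{eq:chi}.

Apply \eqref{eq:chi} with $v=y/\alpha$ and $w=Rv=v+y$. We get
\begin{align*}
\int_1^{1+y}\psi&=(R^{k+1}-1)v^{\ell+1}\Psi\ \ge\ (w^{\ell+1}-v^{\ell+1})\Psi\\
&=\big(y-\chi(w)+\chi(v)\big)\Psi\ \ge\ y\Psi-\eta\Psi(1-v)\ \ge\ y\Psi-\kappa(1-v),
\end{align*}
which is \eqref{eq:saw1}.

Replacing $t$ by $Rt$ multiplies the integral in \eqref{eq:saw2} by $R^{k+2}$, so we may assume $t=1+y\in(1,R]$. Then
\[
\int_0^t(2x-t)\psi=\Big(\kappa-y\Psi+\int_1^t\psi\Big)+\int_1^t(2x-1-t)\psi .
\]
By \eqref{eq:saw1}, the bracket is at least $\kappa y/\alpha\ge0$. The last integral is nonnegative because $\psi$ is nondecreasing on $(1,t]$, while $2x-1-t$ is increasing and odd about the midpoint of that interval.
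\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
We first verify \eqref{eq:goal} for \eqref{eq:Iplain}. By Lemma~\ref{lem:K}(a), it is the inequality
\begin{equation}\label{eq:final}
\int_0^1\psi\,(xK)'\le\int_1^R\psi\tf .
\end{equation}
For $x\in(0,1)$, Taylor's formula gives $K(x)=K(1)+K'(1)(x-1)+\int_x^1(t-x)K''(t)\,dt$, and so
\[
(xK)'(x)=K(1)+K'(1)(2x-1)-\int_x^1(2x-t)K''(t)\,dt .
\]
Integrate against $\psi$ and exchange the order of integration in the last term. Since $K''\ge0$, inequality \eqref{eq:saw2} yields
\begin{equation}\label{eq:loss}
\int_0^1\psi\,(xK)'\le\Psi K(1)+\kappa K'(1).
\end{equation}
If $K(1)=0$, the right side is nonpositive and \eqref{eq:final} holds.

Otherwise take $\mu$ and $\sigma$ from Lemma~\ref{lem:K}(c). The right side of \eqref{eq:loss} is at most
\[
K(1)(\Psi-\kappa\sigma)\le\mu(\Psi-\kappa\sigma)_+ .
\]
Let $y=1/(\sigma+1/\alpha)\in(0,\alpha]$, so that $0\le\tf\le\mu/y$ on $(1,R)$. At each $x\in(1,R)$,
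\[
\big(\psi(x)-\psi(1+y)\big)\Big(\tf(x)-\frac\mu y\one[x\le1+y]\Big)\ge0 ,
\]
because both factors are nonpositive for $x\le1+y$ and both are nonnegative for $x>1+y$. The second factor has integral zero over $(1,R)$. Integrating and using \eqref{eq:saw1}, we obtain
\[
\int_1^R\psi\tf\ \ge\ \frac\mu y\int_1^{1+y}\psi\ \ge\ \mu\Big(\Psi-\kappa\Big(\frac1y-\frac1\alpha\Big)\Big)=\mu(\Psi-\kappa\sigma).
\]
The left side is also nonnegative, so \eqref{eq:final} follows.

By Lemmas~\ref{lem:step} and~\ref{lem:reduce}, the plain output computed from $z_i=\floor{sq_i+\xi_i}+Y_i$ has the claimed privacy for every fixed $\xi\in\mathbb R^n$. For general admissible noise, Lemma~\ref{lem:factor} lets us write $N_i=Y_i+\xi_i$ with all $2n$ variables independent. Then $\floor{sq_i+N_i}=\floor{sq_i+\xi_i}+Y_i$, and averaging over $\xi$ completes the proof.
\end{proof}

We close this section by showing where the analysis is tight.

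\begin{prop}\label{prop:sharp}
Let the noise be geometric, and consider the worst case over queries of sensitivity $1$.
\begin{enumerate}
\item[(a)] For every $n>k$, the smallest privacy parameter of the plain output is $\epsilon$.
\item[(b)] If ties are instead broken in favor of the smaller index, the plain output is $(1+1/k)\epsilon$-differentially private. For $n=k+2$, no smaller parameter is valid.
\item[(c)] For $n=k+2$, the phase mechanism is $\epsilon$-differentially private if and only if \eqref{eq:cond} holds.
\end{enumerate}
\end{prop}
\begin{proof}
Start from $q=0$, lower some answers by $1$, and raise the others by $1$. Up to a common shift, this lowers the chosen coordinates of $a=0$ by $2s$. All three lower bounds use pairs of this form.

(a) Fix an output and lower its winners. For both inputs $A(a)\le0$ and $f_a$ vanishes beyond $1$, so \eqref{eq:Iplain} is unchanged. The probability, which is positive, is multiplied by exactly $r^{2sk}=e^{-\epsilon}$.

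(b) Summing over the value $m$ and the index $j$ of the best loser, an output has probability
\[
C\,r^{-S(a)}\sum_{m\ge A(a)}r^{km}\sum_jP(z_j=m)\prod_{i\in L,\ i<j}P(z_i<m)\prod_{i\in L,\ i>j}P(z_i\le m).
\]
Here $C\ge0$ does not depend on $a$, and $j$ ranges over $L$, subject to $j>j_k$ if $d_k=0$. A lowering step multiplies $r^{-S(a)}$ by at least $r^k$ and each $P(z_j=m)$ by at least $r$. It does not increase $A(a)$ or decrease the other factors. So Lemma~\ref{lem:step} applies with $c=k+1$.

For the lower bound, let $a_1=0$ and $a_2=\dots=a_{k+2}=-u$, where $u\ge0$. The output with winners $2,\dots,k+1$ and all gaps zero occurs exactly when $z_2=\dots=z_{k+2}>z_1$. Its probability is $\sum_{m\ge1}\big((1-r)r^{m+u}\big)^{k+1}(1-r^m)$, which is proportional to $r^{(k+1)u}$. Compare $u=0$ with $u=2s$.

(c) Sufficiency was shown in the proof of Theorem~\ref{thm:joint}. For necessity, give one loser the value $0$ and all other coordinates the value $-u$. Then $f_a(x)=1+r^u(1-2x)$ on $(0,1)$, and $f_a$ vanishes beyond $1$. By \eqref{eq:Iphase}, the density is proportional to $r^{ku}(c_0+c_1r^u)$, where
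\[
c_0=\frac1{1-r^{k+1}},\qquad c_1=\frac1{1-r^{k+1}}-\frac{2r^\phi}{1-r^{k+2}} .
\]
The limit of $c_1$ as $\phi\to1$ has the sign of $1-2r+r^{k+2}=(1-r)(1-r-\dots-r^{k+1})$. So if \eqref{eq:cond} fails, then $c_1>0$ on an interval of values of $\phi$. On that interval, passing from $u=0$ to $u=2s$ multiplies the density by less than $e^{-\epsilon}$.
\end{proof}

\section{Accuracy and Cost}\label{sec:acc}

The comparison with \cite{secure} in this section is analytic; we report no experiments. The noise is geometric. By Theorem~\ref{thm:equiv}, the selected indices have the same distribution as in \cite{secure} on every input, so only the gaps need to be compared.

\subsection*{Accuracy of the Gaps}

The error of a reported gap $g_i$ is $g_i-(q_{j_i}-q_{j_{i+1}})$. To separate it from selection effects, we let the leading answers move far apart.

\begin{prop}\label{prop:acc}
Fix $n,k,\epsilon,\gamma$. Let $q_1\ge\dots\ge q_n$ be multiples of $\gamma$, and let $q_i-q_{i+1}\to\infty$ for all $i\le\min(k+1,n-1)$. Put $V=\gamma^2/(2\sinh^2(\theta/2))$. The error of each gap has the following limiting mean and variance.
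\begin{center}
\begin{tabular}{lcc}
\toprule
Mechanism & Mean & Variance\\
\midrule
Algorithm~4 of \cite{secure} & $-\gamma/2$ & $V+\gamma^2/4$\\
Ideal mechanism & $0$ & $8k^2/\epsilon^2$\\
Plain output of Algorithm~\ref{alg:main} & $0$ & $V$\\
\bottomrule
\end{tabular}
\end{center}
Moreover, $V<8k^2/\epsilon^2<V+\gamma^2/4$.
\end{prop}
\begin{proof}
Use the coupling from Theorem~\ref{thm:equiv}. With probability tending to $1$, we have $j_i=i$ for all $i\le k+1$. The three errors are then, in order,
\[
\gamma(Y_i-Y_{i+1}-B_i),\qquad\gamma(X_i-X_{i+1}),\qquad\gamma(Y_i-Y_{i+1}),
\]
where $B_i=\one[U_i<U_{i+1}]$ is a fair bit independent of $Y_i$ and $Y_{i+1}$. All errors are bounded in absolute value by $\gamma(1+\max_jX_j)$, so their first two moments converge. The table follows from $\operatorname{Var}Y_i=r/(1-r)^2=1/(4\sinh^2(\theta/2))$ and $\operatorname{Var}X_i=1/\theta^2$. The standard bounds $x^{-2}-\frac13<\sinh^{-2}x<x^{-2}$, at $x=\theta/2$, give the last claim.
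\end{proof}

For integer queries we may take $\gamma=1$. The plain variance is then $(x/\sinh x)^2$ times the ideal variance, where $x=\epsilon/(4k)$, whereas \cite{secure} exceeds the ideal variance at every resolution. The gain is negligible when $\epsilon\ll k$ and grows exponentially in $\epsilon/k$. For example, take counting queries and $k=1$. At actual privacy costs $\epsilon/2=2$ and $\epsilon/2=4$, the variance falls from $0.5$ to $0.362$ and from $0.125$ to $0.038$, respectively. In this setting the limiting error is exactly that of the geometric mechanism \cite{grs} spending the whole budget on the difference of the two leading counts.

Theorem~\ref{thm:plain} also removes the bias caused by rounding the inputs. If $N_i$ is a geometric variable plus an independent uniform variable on $[0,1)$, then $N_i$ is admissible and $\mathbb E z_i=sq_i+r/(1-r)$. For rational answers this is randomized rounding, which takes one extra coin of rational bias per query.

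\subsection*{Cost}

Algorithm~\ref{alg:main} makes exactly $n$ geometric draws and one shuffle, all at one resolution. In \cite{secure}, the number of geometric draws and the resolution depend on the data and have no worst-case bound. Our shuffle can be restricted to the queries whose $z_i$ is at least the $(k+1)$st largest value, since $\pi$ matters only there. The exact samplers themselves still take a random amount of time, and we make no claim about timing side channels.

\section{Conclusion}\label{sec:conc}

Noisy Top-$k$ with Gap can be secured in the same way as the Laplace mechanism, by rounding the inputs and adding exactly sampled discrete noise. With uniform tie-breaking the privacy parameter stays at $\epsilon$, while breaking ties by index can raise it to $(1+1/k)\epsilon$. Under condition \eqref{eq:cond}, the discrete gaps can be released alongside the output of \cite{secure} at no further cost. That condition is necessary for the phase mechanism, but we have not determined the exact range of parameters in which the joint output alone is $\epsilon$-differentially private.

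\end{document}
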